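# TRAPEZOIDAL NEWTON SCHEMES AND THE COMPLEXITY OF MULTIVARIATE OPTIMIZATION WITH FEW GRADIENTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The trapezoidal Newton method spends two Hessians on each gradient. We determine how many Hessians are needed globally when only $G$ gradients may be evaluated, the dimension is unrestricted and function values are unavailable. Let the Hessian be Lipschitz, let $T$ be the classical second order complexity of the problem, and let $1\le G\le cT$ for a small constant $c$. Up to constant factors, the answer is $G(T/G)^{7/2}$ for deterministic convex minimization. For finding stationary points it is $G(T/G)^2$ deterministically and $G(T/G)^{4/3}$ with randomization. For a Lipschitz third derivative and a Hessian bound that is not too small, the exponents are $5/2$, $3/2$ and $6/5$, with additional logarithmic terms in the upper bounds. Trapezoidal schemes attain all these rates. We also determine the minimax cost of finding a stationary point from noisy gradients and Hessians, when the gradient noise is at least a large multiple of the tolerance and the Hessian noise is below an explicit threshold.

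AMS Mathematics Subject Classification: 90C60, 90C25, 90C26, 49M15.

Key words and phrases: Newton's method, Trapezoidal rule, Oracle complexity, Lower bounds, Stochastic optimization.

## 1. Introduction

The difference of two gradients is an integral of the Hessian. Weerakoon and Fernando [19] applied the trapezoidal rule to the univariate form of this integral and obtained a cubically convergent variant of Newton's method. Frontini and Sormani [13] treated other quadrature rules for systems. Brent [7] reached order $2m$ in one variable from one function value and $m$ derivatives. Chakraborty and Panda [10] analysed the trapezoidal scheme for multivariate optimization, where it uses one gradient and two Hessians per step. They suggested seeking higher orders and trying other quadrature rules. All these results are local. We ask how much additional Hessians can achieve from an arbitrary starting point, and which rule uses them best.

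Much is known about the opposite exchange, in which Hessians are scarce. Doikov et al. [11] and Adil et al. [1] gave algorithms, and Wu et al. [20] and Zhang et al. [21] proved matching or nearly matching lower bounds. If both derivatives are counted together, the optimal number $T$ of queries is also known, for convex problems [4, 12, 14, 15] and for nonconvex problems [6, 8, 17]. These results do not describe the range in which far fewer than $T$ gradients are allowed. That range is relevant whenever gradients are noisy and Hessians are accurate, since one accurate gradient then costs many samples.

We treat this range for functions whose $p$th derivative is $L$-Lipschitz, $p\in\{2,3\}$, in unrestricted dimension and without function values. With $1\le G\le cT$ gradients, the optimal number of Hessians has order $G(T/G)^\gamma$, where

$$\gamma=\frac{3p+1}{2p-2},\qquad \gamma=\frac{p}{p-1},\qquad \gamma=\frac{2p}{2p-1}$$

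for deterministic convex minimization, deterministic search for a stationary point and randomized search for a stationary point, respectively (Theorems 3.8 and 3.9). For $p=2$ the bounds match up to constants. For $p=3$ we assume a bound on the Hessian that is not too small, and the bounds match once $T/G$ exceeds a power of a logarithm.

The same arguments apply to stochastic optimization. Let $p=2$, let $\Delta$ be the initial gap, and let gradients and Hessians have variances $\sigma_1^2$ and $\sigma_2^2$. Arjevani et al. [2] integrate sampled Hessians and reach gradient norm $\varepsilon$ in $\Delta\sigma_1\sigma_2\varepsilon^{-3}+\Delta\sqrt L\,\sigma_1\varepsilon^{-5/2}+\sigma_1^2\varepsilon^{-2}$ calls, up to logarithms. They show that the first term is necessary. Theorem 3.10 shows that the minimax number of calls has order

$$\frac{\Delta\sigma_1\sigma_2}{\varepsilon^3}+\frac{\Delta\sqrt{L\sigma_1}}{\varepsilon^2}+\frac{\sigma_1^2}{\varepsilon^2},$$

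provided $T\ge2$, $\sigma_1\ge C\varepsilon$ and $\sigma_2\le\sigma_1\sqrt{L/\varepsilon}$. With exact Hessians this improves $\varepsilon^{-5/2}$ to the optimal $\varepsilon^{-2}$.

Several tools are borrowed. The accelerated iteration is due to Monteiro and Svaiter [15], with a predetermined schedule as in Kovalev and Gasnikov [14]. Nesterov [16] observed that convexity and third order smoothness control the variation of the Hessian. The rates of deterministic and randomized quadrature go back to Bakhvalov [5], and a Hessian at a random point of a segment is used in [18]. Chain functions and random rotations come from [4, 8, 9], and random masking of one link from [2, 3]. The main new ingredients are chains whose links are seen by one gradient but remain hidden from many Hessians, and a proximal step computed from one gradient at the optimal Hessian cost.

Section 2 introduces the schemes. Section 3 contains their analysis and the lower bounds. Section 4 compares the results with the classical rates, and Section 5 concludes. A table of complexities is given in the Appendix.

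## 2. Proposing the new schemes

Consider the problem

$$(P)\qquad \min_{x\in\mathbb R^s}f(x),$$

with initial point $0$, and write $H=\nabla^2f$. Vector norms are Euclidean and all other norms are operator norms. Throughout, $p\in\{2,3\}$ and $D^pf$ is $L$-Lipschitz. If $p=3$, we also assume $\|H(x)\|\le M$ for all $x$. There are two tasks.

**Convex task.** The function is convex and has a minimizer $x^*$ with $\|x^*\|\le R$. Find $x$ with $f(x)-f(x^*)\le\varepsilon$. Here
$$T=(LR^{p+1}/\varepsilon)^{2/(3p+1)},\qquad \kappa=MR^2/\varepsilon .$$

**Stationary task.** The function satisfies $f(0)-\inf f\le\Delta$. Find $x$ with $\|\nabla f(x)\|\le\varepsilon$. Here
$$T=\Delta L^{1/p}\varepsilon^{-(p+1)/p},\qquad \kappa=M\Delta/\varepsilon^2 .$$

Put $\ell=0$ if $p=2$ and $\ell=\log(2+\kappa)$ if $p=3$.

A gradient query returns only $\nabla f(x)$, and a Hessian query returns only $H(x)$. An algorithm knows the parameters and may query any points adaptively. Let $N^{\rm det}(G)$ be the least $N$ such that, in every dimension, some deterministic algorithm solves all instances with at most $G$ gradient and $N$ Hessian queries. Define $N^{\rm ran}(G)$ likewise for randomized algorithms with success probability $2/3$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

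The starting point is the identity
$$\nabla f(x+d)-\nabla f(x)=\int_0^1H(x+\theta d)\,d\;\mathrm d\theta .$$
Divide $[x,x+d]$ into $n$ segments $[u,u+e]$, where $e=d/n$. Summing over these segments, define
$$\mathcal T_n(x,d)=\sum\tfrac12\,[H(u)+H(u+e)]\,e,$$
$$\widetilde{\mathcal T}_n(x,d)=\sum\big[H(u+\theta e)+(\theta-\tfrac12)(H(u)-H(u+e))\big]e .$$
In the second formula each segment has its own independent uniform $\theta\in[0,1]$. The implicit relation of [10] is $\nabla f(x)+\mathcal T_1(x,d)=0$.

Call $x$ *$\lambda$-accurate for $y$* if
$$\|\nabla f(x)+\lambda(x-y)\|\le\tfrac12\lambda\|x-y\|. \tag{1}$$

**Scheme I (convex task).** Choose $m\ge1$. Put $K=\lceil G/2\rceil$, $\rho_k=R/(mk^{3/2})$ and $\lambda_k=2L\rho_k^{p-1}$. Start with $x_0=v_0=0$ and $A_0=0$. For $k=1,\dots,K$:

1. Find $a_k>0$ with $\lambda_ka_k^2=A_{k-1}+a_k=:A_k$. Put $y_k=(A_{k-1}x_{k-1}+a_kv_{k-1})/A_k$.
2. Query $\nabla f(y_k)$. Using Hessians only (Lemma 3.2), find $x_k$ that is $\lambda_k$-accurate for $y_k$.
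3. If $k<K$, query $\nabla f(x_k)$ and put $v_k=v_{k-1}-a_k\nabla f(x_k)$.

The output is $x_K$, and at most $G$ gradients are used.

**Scheme II (stationary task).** Choose a radius $\rho$ and integers $K,B,n$. Start at $x=0$ and perform $K$ steps, grouped in epochs of $B$ steps. At the start of each epoch, set $g=\nabla f(x)$. In each step, Lemma 3.3 gives a vector $h$ with $\|h\|\le\rho$, labelled *descending* or *terminal*.

1. If $h$ is descending, add $\mathcal T_n(x,h)$ to $g$ and then replace $x$ by $x+h$. The randomized version adds $\widetilde{\mathcal T}_n(x,h)$ instead.
2. If $h$ is terminal, record the candidate $x+h$ and leave $x$ and $g$ unchanged.

The deterministic version outputs any candidate. The randomized version selects a uniformly random step and outputs its candidate, or $0$ if it has none.

## 3. Complexity analysis of the new schemes

Subsection 3.1 lists standard facts. Subsection 3.2 supplies the subroutines, and Subsection 3.3 constructs the hard functions. The theorems are derived in Subsections 3.4–3.6.

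### 3.1. Prerequisite

(P1) For $0\le\theta\le1$,
$$\|H(x+\theta d)-(1-\theta)H(x)-\theta H(x+d)\|\le2\theta(1-\theta)L\|d\|^{p-1}.$$
This is the triangle inequality for $p=2$ and the error of linear interpolation for $p=3$.

(P2) Integrating (P1) gives
$$\|\nabla f(x+d)-\nabla f(x)-\mathcal T_n(x,d)\|\le L\|d\|^p/(3n^{p-1}).$$

(P3) $\widetilde{\mathcal T}_n(x,d)$ is unbiased for $\nabla f(x+d)-\nabla f(x)$. Each summand differs from the corresponding summand of $\mathcal T_n$ by the defect in (P1) applied to $e$. Hence the variance is at most $L^2\|d\|^{2p}/n^{2p-1}$. If the $3n$ Hessians are replaced by independent unbiased samples of variance at most $\sigma_2^2$, the variance increases by at most $2\sigma_2^2\|d\|^2/n$.

(P4) If $h$ minimizes $\langle g,h\rangle+\frac12\langle Ah,h\rangle$ over $\|h\|\le\rho$, with $A$ symmetric, the minimum is at most $-\frac12\rho\|g+Ah\|$. Indeed, $g+Ah=-\lambda h$ for some $\lambda\ge0$ with $A+\lambda I\succeq0$ and $\lambda(\rho-\|h\|)=0$.

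(P5) The norm of a symmetric multilinear form of fixed order is at most $C$ times its supremum on the diagonal. If $S$ is symmetric and trilinear, polarization shows that one of the four vectors $u=(u_1\pm u_2\pm u_3)/3$ satisfies $|S[u,u,u]|\ge\frac29|S[u_1,u_2,u_3]|$.

### 3.2. Lemmas for the schemes

For $\mu>0$ put $\rho(\mu)=(\mu/2L)^{1/(p-1)}$. Put $\ell(\mu)=0$ if $p=2$ and $\ell(\mu)=\log(2+M/\mu)$ if $p=3$.

**Lemma 3.1.** *Let $f$ be convex, $\mu>0$ and $x,b\in\mathbb R^s$. With no gradient and at most $C(1+\|b\|/(\mu\rho(\mu))+\ell(\mu))$ Hessians, one can find $x'$ such that*
$$\|\nabla f(x')-\nabla f(x)+\mu(x'-x)+b\|\le\|b\|/50 .$$

*Proof.* Assume $b\neq0$, and write $\rho=\rho(\mu)$ and $W=H+\mu I$. Let $\|h\|\le\theta\rho$ with $0<\theta<1$. Apply (P1) with $d=h/\theta$ and use $H\succeq0$. Then exchange the roles of the two points. This gives
$$(1-\theta)W(x)\preceq W(x+h)\preceq(1-\theta)^{-1}W(x). \tag{2}$$

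Put $n=\lceil100\|b\|/(\mu\rho)\rceil$ and $\delta=\|b\|/(n\mu\rho)\le1/100$. Let $b_j=b/n$ for $0\le j<n$, and $b_j=0$ afterwards. Starting from $x_0=x$ and $e_0=0$, and writing $W_j=W(x_j)$, iterate
$$h_j=-W_j^{-1}(e_j+b_j),\qquad x_{j+1}=x_j+h_j,\qquad e_{j+1}=\tfrac12(W_{j+1}-W_j)h_j .$$
Stop at the first $J\ge n$ with $\|e_J\|\le\|b\|/100$, and put $x'=x_J$.

Define
$$\beta_j=\frac{\|W_j^{-1/2}e_j\|}{\sqrt\mu\,\rho},\qquad \theta_j=\frac{\|W_j^{1/2}h_j\|}{\sqrt\mu\,\rho}.$$
Then $\|h_j\|\le\theta_j\rho$. Also $\theta_j\le\beta_j+\delta$ for $j<n$, and $\theta_j=\beta_j$ for $j\ge n$. If $\theta_j\le\frac12$, then (2) gives
$$\|W_{j+1}^{-1/2}(W_{j+1}-W_j)W_j^{-1/2}\|\le\theta_j/\sqrt{1-\theta_j},$$
so $\beta_{j+1}\le\theta_j^2$. By induction, $\beta_j\le\delta$ for $j\le n$, and $\beta_{n+i}\le\delta^{2^i}$.

Since $\frac12(W_j+W_{j+1})h_j=e_{j+1}-e_j-b_j$, these trapezoidal increments add up to $e_J-b$. By (P2), their sum differs from $\nabla f(x')-\nabla f(x)+\mu(x'-x)$ by at most
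$$\frac L3\sum_j\|h_j\|^p\le\frac{\mu\rho}6\sum_j\theta_j^2\le\frac{\mu\rho}6(4n+2)\delta^2\le\delta\|b\|.$$
This proves the accuracy.

For $p=2$ we have $\|e_n\|\le\frac L2(2\delta\rho)^2\le\delta\|b\|$, so $J=n$. For $p=3$ we have $\|e_{n+i}\|\le\sqrt{1+M/\mu}\;\delta^{2^i-1}\|b\|$, so $J\le n+C\ell(\mu)$. $\square$

**Lemma 3.2.** *Let $f$ be convex and $\lambda>0$. Given $y$ and $\nabla f(y)$, one can find a $\lambda$-accurate point $x$ with no further gradient and at most $C(1+\|x-y\|/\rho(\lambda)+\ell(\lambda)^2)$ Hessians.*

*Proof.* Assume $\nabla f(y)\ne0$, since otherwise $x=y$ works. Let $F_\mu=f+\frac\mu2\|\cdot-y\|^2$, and let $r_\mu$ be the distance from $y$ to its minimizer. The number $r_\mu$ is nonincreasing in $\mu$. Every $x$ lies within $\|\nabla F_\mu(x)\|/\mu$ of that minimizer. Hence a $\mu$-accurate point satisfies
$$\tfrac23r_\mu\le\|x-y\|\le2r_\mu. \tag{3}$$

We first find a $2^J\lambda$-accurate point for some $J\ge0$. If $p=3$, take the least $J$ with $\mu=2^J\lambda\ge2M$, and put $x=y-\nabla f(y)/\mu$. Then (1) holds with parameter $\mu$, and $J\le C\ell(\lambda)$.

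If $p=2$, let $d(\mu)$ be the length of the step $-(H(y)+\mu I)^{-1}\nabla f(y)$. By Taylor's formula, this step gives a $\mu$-accurate point whenever $d(\mu)\le2\rho(\mu)$. Take the least $J$ for which this inequality holds at $\mu=2^J\lambda$. If $J\ge1$, then
$$2r_\lambda\ge d(2^J\lambda)\ge\tfrac12d(2^{J-1}\lambda)>2^{J-1}\rho(\lambda).$$
Thus $J\le2r_\lambda/\rho(\lambda)$.

Next we halve the parameter. Let $x$ be $2\mu$-accurate and put $d=\|x-y\|$. Then $d\le2r_\mu$ and $\|\nabla F_\mu(x)\|\le2\mu d$. With $n=\lceil4d/\rho(\mu)\rceil$, compute
$$b=\nabla f(y)+\mathcal T_n(y,x-y)+\mu(x-y).$$
By (P2), $\|b-\nabla F_\mu(x)\|\le\mu d/24$. Lemma 3.1 now gives $x'$ with
$$\|\nabla F_\mu(x')\|\le\mu d/24+\|b\|/50\le\mu d/10\le\mu r_\mu/5 .$$
Therefore $\|x'-y\|\ge\frac45r_\mu$, and $x'$ is $\mu$-accurate.

This halving costs at most $C(1+r_\lambda/\rho(\mu)+\ell(\lambda))$ Hessians. Sum over $\mu=2^{J-1}\lambda,\dots,\lambda$. The terms $1/\rho(\mu)$ form a geometric series, so (3) and the bounds on $J$ give the claim. $\square$

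The next lemma does not assume convexity.

**Lemma 3.3.** *There is an absolute constant $c_1\in(0,\frac18]$ with the following property. Let $L\rho^p\le\varepsilon/64$ and $x,g\in\mathbb R^s$. For $p=2$, let a symmetric matrix $\widehat H$ be given and put $\zeta=\|\widehat H-H(x)\|$. For $p=3$, put $\zeta=0$. Let*
$$\omega=L\rho^p+\rho\zeta+\|g-\nabla f(x)\|.$$
*From $g$ and $\widehat H$ if $p=2$, or from $g$ and $C\log(2+M\rho/\varepsilon)$ Hessians if $p=3$, one can compute $h$ with $\|h\|\le\rho$ and one of two labels, such that*
$$\text{descending:}\quad f(x+h)\le f(x)-\rho(c_1\varepsilon-\omega),$$
$$\text{terminal:}\quad \|\nabla f(x+h)\|\le\varepsilon/4+\omega .$$

*Proof.* Adding a linear function to $f$ does not change its Hessians, so we may assume $g=\nabla f(x)$.

For $p=2$, take $h$ from (P4) with $A=\widehat H$. Label it terminal if $\|g+\widehat Hh\|\le\varepsilon/4$, and descending otherwise. Taylor's formula gives both assertions.

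Let $p=3$. Write $H_0=H(x)$, $S=D^3f(x)$, $\lambda=\varepsilon/(8\rho)$ and $E=\lambda\rho^2/2=\varepsilon\rho/16$. Put
$$P(u)=\langle g,u\rangle+\tfrac12\langle H_0u,u\rangle+\tfrac16S[u,u,u].$$
For $\|u\|\le\rho$, the Hessian at $x+u$ determines $S[u,u,u]$ within $L\rho^4/2$. Minimizing the resulting cubic in $t\in[-1,1]$ gives $h=tu$ with
$$f(x+h)-f(x)\le\min_{|t|\le1}P(tu)+L\rho^4 .$$
Fix $\delta=10^{-3}$, and call $u$ *good* if this minimum is at most $-\delta^2E/4$. To obtain a descending step it suffices to list at most four vectors, one of which is good, and to keep the smallest computed value.

If $H_0$ has an eigenvalue below $-\lambda/2$, a corresponding eigenvector $u$ of length $\rho$ is good, because $P(u)+P(-u)\le-E$.

Otherwise $W=H_0+\lambda I\succeq\frac\lambda2I$. Define $|u|^2=\langle Wu,u\rangle/E$, so that $\|u\|\le\rho|u|$. We have
$$|u|\le1\ \text{ and }\ |S[u,u,u]|\ge24E\quad\Longrightarrow\quad u\text{ is good}. \tag{4}$$
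Indeed, on $[-1,1]$ the even part of $P(tu)$ is at most $E/2$. The odd part has leading coefficient of modulus at least $4E$, so it reaches $-E$ by Chebyshev's extremal property.

Put $h_0=0$ and $h_1=-W^{-1}g$. Suppose $|h_1|>\delta$, and let $u=h_1/|h_1|$. Either (4) applies, or
$$P(\delta u/2)\le E(-\delta^2/2+\delta^2/8+\delta^3/2)\le-\delta^2E/4 .$$
In both cases $u$ is good.

Suppose $|h_1|\le\delta$. We solve the regularized trapezoidal relation by the iteration
$$h_{j+1}=-W^{-1}(g+\Phi(h_j)),\qquad \Phi(h)=\tfrac12(H(x+h)-H_0)h .$$
With $d_j=h_{j+1}-h_j$, we have $-Wd_j=g+\mathcal T_1(x,h_j)+\lambda h_j$. Continue as long as $\|Wd_j\|>\lambda\rho$ and, for $j\ge1$, $|d_j|\le\frac12|d_{j-1}|$. Up to the stopping index, $|h_j|\le2\delta$. Since $\|Wd_j\|\le\sqrt{(M+\lambda)E}\,|d_j|$, the iteration stops within $C\log(2+M/\lambda)$ steps.

If it stops with $\|Wd_j\|\le\lambda\rho$, then (P2) shows that $h_j$ is terminal.

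Otherwise $|d_j|>\frac12|d_{j-1}|>0$. Put
$$u_1=\frac{h_j+h_{j-1}}{4\delta},\qquad u_2=\frac{d_{j-1}}{|d_{j-1}|},\qquad u_3=\frac{d_j}{|d_j|}.$$
The map $\Phi(h)-\frac12S[h,h,\cdot]$ is $L\rho^2$-Lipschitz on $\|h\|\le\rho$. Pairing $Wd_j=\Phi(h_{j-1})-\Phi(h_j)$ with $u_3$ therefore gives
$$E|d_j|\le\big(2\delta\,|S[u_1,u_2,u_3]|+L\rho^4\big)|d_{j-1}| .$$
As $L\rho^4\le E/4$, it follows that $|S[u_1,u_2,u_3]|\ge E/(8\delta)$. By (P5) and (4), one of the vectors $(u_1\pm u_2\pm u_3)/3$ is good. Thus $c_1=\delta^2/64$ works. $\square$

### 3.3. Definitions and lemmas for the lower bounds

Let $\mathcal S_n$ be the set of smooth convex functions $\varphi$ with $\varphi=0$ on $(-\infty,\frac12]$, $\varphi'=1$ on $[1,\infty)$, and $|\varphi^{(\nu)}|\le Cn^{\nu-2}$ for $2\le\nu\le p+1$.

Given any $n$ real numbers, some $\varphi\in\mathcal S_n$ is affine near each of them. To see this, divide $[\frac12,1]$ into $2n$ equal intervals, and select $n$ whose interiors contain none of the numbers. Let $\varphi''$ consist of one nonnegative bump of integral $1/n$ inside each selected interval.

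**Lemma 3.4.** *Let $K=4G+2$. Let $U_1,U$ be given smooth functions, with $U=0$ near $0$. Consider*
$$f_0(x)=\sum_{i=1}^K\varphi_i(z_i-z_{i+1})+U_1(z_1)+\sum_{i=2}^KU(z_i), \tag{5}$$
*where $z_i=\langle v_i,x\rangle$ and $z_{K+1}=0$. In sufficiently large dimension, for every deterministic algorithm using at most $G$ gradients and $Gn$ Hessians, there are orthonormal $v_i$ and $\varphi_i\in\mathcal S_n$ such that its output satisfies $z_i=0$ for all $i>2G+1$.*

*Proof.* We answer in stages, starting with an arbitrary unit vector $v_1$. During stage $i$, the vectors $v_1,\dots,v_i$ and the functions $\varphi_1,\dots,\varphi_{i-1}$ are fixed. A Hessian query is answered using only these functions and the terms $U_1(z_1),U(z_2),\dots,U(z_i)$.

The stage ends at its first gradient query or its $n$th Hessian query. We then choose $\varphi_i$ affine near the values of $z_i$ at the Hessian queries of this stage. We choose $v_{i+1}$ orthogonal to the earlier vectors and to all queries, including the current one. A gradient query is answered with $\varphi_i(z_i-z_{i+1})$ included.

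At most $2G$ stages are completed. At termination, fix the current $\varphi_i$ by the same rule and the later ones arbitrarily. Choose the remaining vectors orthogonal to all queries and to the output.

At a query of stage $i$ we have $z_j=0$ for $j>i$. Thus all terms with index greater than $i$ vanish nearby, and at a Hessian query the term $\varphi_i$ is locally affine. All answers therefore agree with (5). $\square$

For randomized algorithms, each link is divided into $n$ parts that point in independent directions. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$.

**Definition 3.5.** Let $n\ge n_0$, where $n_0$ is a large absolute constant. Put $\beta=n^{-1/2}$, $\eta=1/(4n)$ and $\tau_j=\frac14+j\eta$ for $1\le j\le n$. Define
$$Y(z)=\eta+\int_0^z\psi(2+4u/\eta)\,\psi(2-u/\beta)\,\mathrm du,$$
$$\chi(z)=\int_z^0\big(1-\psi(2+4u/\eta)\big)\mathrm du,\qquad \Gamma(\tau,y)=y\,\psi(1+\tau/y)\quad(y>0).$$
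Let $w_{ij}$, $1\le i\le K$, $1\le j\le n$, be orthonormal, and let $R_0>0$. Put
$$z_{ij}=\langle w_{ij},x\rangle,\qquad q=\|x\|^2/R_0^2,\qquad t_0=1,\qquad t_i=\beta\sum_jY(z_{ij}).$$
The *links* and the objective are
$$\Lambda_i=\beta\sum_j\Gamma\big(t_{i-1}-q-\tau_j,\;Y(z_{ij})\big),$$
$$f_0=\frac{\|x\|^2}8-\sum_i\Lambda_i+\psi(4-q)\,\beta\sum_{i,j}\chi(z_{ij}). \tag{6}$$

The following properties are immediate from the definition.

- $\eta/2\le Y\le3\beta$ and $0\le Y'\le1$. Also $Y(z)=\eta+z$ on $[-\eta/4,\beta]$.
- $\chi\ge0$, and $\chi=0$ on $[-\eta/4,\infty)$. Also $Y'-\chi'=1$ on $(-\infty,\beta]$.
- The derivatives of $Y$ and $\chi$ of order $\nu\ge1$ are bounded by $C\eta^{1-\nu}$.
- $\Gamma$ is nondecreasing in both variables. It equals $0$ for $\tau\le-y$ and equals $y$ for $\tau\ge0$. Its derivatives of total order $\nu\ge1$ are bounded by $Cy^{1-\nu}$.

In particular, $0\le\Lambda_i\le t_i\le3$, and $f_0=\|x\|^2/8$ where $q>4$.

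**Lemma 3.6.** *If $R_0$ is sufficiently large in terms of $n$ and $K$, the function (6) satisfies:*

(i) $f_0(0)-\inf f_0\le3K$;

(ii) $\|\nabla\Lambda_i\|\le C$, $\ \|\nabla^2\Lambda_i\|+\|\nabla^2f_0\|\le C\sqrt n\log n$, *and* $\|D^{p+1}f_0\|\le Cn^{p-1/2}$;

(iii) $\|\nabla f_0(x)\|\ge\frac14$ *whenever* $t_K<\frac34$ *or* $q>\frac14$.

*Proof.* Part (i) holds because $f_0(0)\le0$ and $f_0\ge-3K$.

For (ii), we may assume $q\le4$. Differentiate along a vector $h$. Write $h_{ij}=\langle w_{ij},h\rangle$, $h_i=(h_{ij})_j$, $h_0=0$, and
$$\gamma_i=\|h_{i-1}\|+\|h_i\|+\|h\|/R_0 .$$
For fixed $i$, put $u=t_{i-1}-q$ and $Y_j=Y(z_{ij})$. Then
$$|u'|\le C\gamma_i,\qquad |u^{(l)}|\le C\beta\eta^{1-l}\gamma_i^l\ \ (l\ge2),\qquad |Y_j^{(l)}|\le C\eta^{1-l}|h_{ij}|^l\ \ (l\ge1).$$
Call $j$ *active* if $0<\tau_j-u<Y_j$. There are at most $C/\beta$ active indices. For an inactive index, all derivatives of $\Gamma$ of positive order vanish except $\partial_y\Gamma$. This gives $|\Lambda_i'|\le C\gamma_i$.

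For $2\le\nu\le p+1$, the chain rule expresses $\Lambda_i^{(\nu)}/\beta$ through three kinds of terms.

1. Some factor is $Y_j^{(l)}$ with $l\ge2$. The term is at most $C\eta^{1-\nu}h_{ij}^2\gamma_i^{\nu-2}$, and the sum over $j$ is at most $C\eta^{1-\nu}\gamma_i^\nu$.
2. Some factor is $u^{(l)}$ with $l\ge2$. Only active indices contribute, each at most $C\beta\eta^{1-\nu}\gamma_i^\nu$. The sum has the same bound as before.
3. All inner derivatives have order one. Only active indices contribute, each at most $CY_j^{1-\nu}\gamma_i^\nu$. Here $Y_j\ge\max(\eta/2,\tau_j-u)$, and the $\tau_j$ have spacing $\eta$. The sum is therefore at most $C\eta^{1-\nu}\gamma_i^\nu$, with an extra factor $\log n$ if $\nu=2$.

If $R_0^2\ge K$, then $\sum_i\gamma_i^\nu\le C\|h\|^\nu$. In the last term of (6), differentiating only the functions $\chi$ gives at most $C\beta\eta^{1-\nu}\|h\|^\nu$. The other contributions tend to zero uniformly as $R_0\to\infty$, because $\beta\sum\chi(z_{ij})\le2\sqrt KR_0$ on $q\le4$. Now (P5) gives (ii).

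For (iii), note that the gradient of $f_0-\|x\|^2/8$ is bounded independently of $R_0\ge1$. If $q>\frac14$, the quadratic term has gradient of norm at least $R_0/8$, which dominates.

Let $q\le\frac14$, and take the first $i$ with $t_i<\frac34$. Then $t_{i-1}-q\ge\frac12\ge\tau_j$ for all $j$. Each $j$ with $z_{ij}\ge\beta$ contributes at least $1/n$ to $t_i$, so at least $n/4$ indices satisfy $z_{ij}<\beta$.

For these indices, monotonicity of $\Gamma$ gives
$$\langle\nabla f_0,w_{ij}\rangle\le-\beta(Y'-\chi')(z_{ij})+\alpha z_{ij}=-\beta+\alpha z_{ij},$$
where $\alpha=\frac14-2R_0^{-2}\sum_l\partial_q\Lambda_l$. Since $-C\le\partial_q\Lambda_l\le0$, we have $\alpha\in[\frac14,\frac12]$ for large $R_0$. Thus $n/4$ components of the gradient are at most $-\beta/2$, which proves (iii). $\square$

We also need noisy oracles for (6). Let $i(x)$ be the largest $i\le K$ with $t_{i-1}(x)\ge\frac18$. At each call draw an independent Bernoulli variable $\xi$ with mean $\pi$. For $\nu=1,2$, the *masked derivative* is
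$$D^\nu f_0(x)-(\xi/\pi-1)\,D^\nu\Lambda_i(x),\qquad i=i(x). \tag{7}$$
It is unbiased. By Lemma 3.6, its variance is at most $C/\pi$ for $\nu=1$, and at most $Cn\log^2n/\pi$ for $\nu=2$.

**Lemma 3.7.** *Let $(w_{ij})$ be a uniformly random orthonormal family, and let $s$ be sufficiently large. In each of the following cases, the output of any randomized algorithm satisfies $\|\nabla f_0\|\ge\frac14$ with probability at least $0.8$.*

(a) *It uses $G$ exact gradients and $N$ exact Hessians, with $G+250N/n<K$.*

(b) *It makes $Q$ calls, each returning the masked gradient and the exact Hessian, with $Q(\pi+250/n)\le K/10$.*

(c) *It makes $Q$ calls, each returning both masked derivatives with the same $\xi$, with $Q\pi\le K/10$.*

*Proof.* We simulate the oracle using a growing set of *disclosed* vectors. Block $i$ consists of $w_{i1},\dots,w_{in}$. The current block $k$ is initially $1$. Earlier blocks are fully disclosed, and later ones are undisclosed.

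Call a query *strong* if it is a gradient query in (a), or if $\xi=1$ in (b) or (c). Call it *weak* otherwise. At a query $x$, proceed as follows.

1. If the query is strong, disclose block $k$.
2. If it is weak, in cases (a) and (b) disclose those $w_{kj}$ with $|t_{k-1}(x)-q(x)-\tau_j|\le2\eta$. There are at most five. In case (c) disclose nothing.
3. Compute the answer with all undisclosed vectors replaced by zero.
4. If at least $n/50$ vectors of block $k$ are now disclosed, disclose the rest and increase $k$. Stop if $k>K$.

The number of completed blocks is at most the number of strong queries plus $250/n$ times the number of weak ones. The second contribution is absent in (c). By the hypotheses and Markov's inequality, $k\le K$ throughout with probability at least $0.9$.

Call a query or the output *blind* if $q>4$, or if $|z_{ij}|<\eta/4$ for every vector that is undisclosed when the point is chosen. Each simulated point depends only on the algorithm's randomness, the past variables $\xi$ and the vectors already disclosed. Conditionally on these, an undisclosed vector is uniform on the unit sphere orthogonal to the disclosed ones. Hence $\mathbb Ez_{ij}^2\le4R_0^2/(s-Kn)$ when $q\le4$. By Chebyshev's inequality and a union bound, all points are blind with probability at least $0.99$ if $s$ is large.

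It remains to check that the simulated answer at a blind point is the true answer. This is clear if $q>4$. Otherwise, fewer than $n/50$ vectors of block $k$ were disclosed before the query, so
$$t_i\le\beta\big(3\beta n/50+\tfrac54\eta n\big)<\tfrac18\qquad(i\ge k).$$
This bound also holds after undisclosed vectors are replaced by zero. Since $3\beta<\frac18$, all links after $k$ vanish near $x$, for both the true and the simulated function. The undisclosed terms $\chi(z_{ij})$ also vanish near $x$. Moreover, $i(x)\le k$ has the same value for both functions.

Thus only link $k$ can differ. For a strong query it is fully disclosed, and the answers agree. For a weak query in (a) or (b), each undisclosed summand of $\Lambda_k$ equals either $0$ or $\beta(\eta+z_{kj})$ near $x$. So the Hessians agree. Finally, a masked derivative with $\xi=0$ omits link $k$ if $i(x)=k$. If $i(x)<k$, that link vanishes near $x$. In both cases the answers agree.

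By induction, the true and simulated runs coincide on the two events above. The output then has $q>4$ or $t_K<\frac18$, and Lemma 3.6(iii) applies. $\square$

### 3.4. Complexity of convex minimization

Consider Scheme I. Put $g_k=\nabla f(x_k)$ and $d_k=x_k-y_k$, and define $v_K$ by the usual formula for the analysis. Let
$$\mathcal E_k=A_k(f(x_k)-f(x^*))+\tfrac12\|v_k-x^*\|^2 .$$
Convexity at $x_k$, the relation $\lambda_ka_k^2=A_k$ and (1) give
$$\begin{aligned}\mathcal E_k-\mathcal E_{k-1}&\le A_k\langle g_k,d_k\rangle+\tfrac12a_k^2\|g_k\|^2\\&=\frac{A_k}{2\lambda_k}\big(\|g_k+\lambda_kd_k\|^2-\lambda_k^2\|d_k\|^2\big)\le-\tfrac38A_k\lambda_k\|d_k\|^2 .\end{aligned}$$
Also $\sqrt{A_k}-\sqrt{A_{k-1}}\ge1/(2\sqrt{\lambda_k})$, and our schedule therefore gives $A_k\lambda_k\ge ck^2$. Since $\mathcal E_0\le R^2/2$,
$$f(x_K)-f(x^*)\le\frac{CLR^{p+1}}{m^{p-1}K^{(3p+1)/2}},\qquad \sum_kk^2\|d_k\|^2\le CR^2 .$$
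By the Cauchy–Schwarz inequality,
$$\sum_{k\le K}\frac{\|d_k\|}{\rho_k}=\frac mR\sum_{k\le K}k^{1/2}\cdot k\|d_k\|\le CmK .$$
Choose $m=C(T/G)^{(3p+1)/(2p-2)}$. Then the error is at most $\varepsilon$, and $\lambda_k\ge c\varepsilon/R^2$ for all $k\le K$. Since $\rho(\lambda_k)=\rho_k$, Lemma 3.2 bounds the number of Hessians by $CG(m+\ell^2)$.

For the lower bound, take $U=0$ and $U_1(z)=-z$ in (5). Then
$$f_0=\sum_{i=1}^K\big[\varphi_i(z_i-z_{i+1})-(z_i-z_{i+1})\big].$$
Each bracket is convex. It is minimal when its argument is $1$, where its value is at most $-\frac12$. Hence $f_0$ has the minimizer $\sum_i(K+1-i)v_i$, of norm at most $K^{3/2}$. At the output in Lemma 3.4, the last $K/2$ brackets equal zero, so the error is at least $K/4$.

Apply that lemma to the algorithm run on
$$f(x)=(8\varepsilon/K)\,f_0(K^{3/2}x/R).$$
The error is at least $2\varepsilon$, and
$$\|D^{p+1}f\|\le C\varepsilon K^{(3p+1)/2}n^{p-1}/R^{p+1},\qquad \|H\|\le C\varepsilon K^2/R^2 .$$
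The first bound is at most $L$ for $n=\lfloor c(T/K)^{(3p+1)/(2p-2)}\rfloor$. If $G/T$ is small, then $n\ge1$ and the second bound is at most $\varepsilon T^2/R^2$. So $Gn$ Hessians do not suffice. We have proved the first theorem.

**Theorem 3.8.** *For the convex task with $1\le G\le T$,*
$$N^{\rm det}(G)\le CG\big[(T/G)^{(3p+1)/(2p-2)}+\ell^2\big].$$
*If $1\le G\le cT$, and $\kappa\ge T^2$ in the case $p=3$, then*
$$N^{\rm det}(G)\ge cG\,(T/G)^{(3p+1)/(2p-2)} .$$

### 3.5. Complexity of finding stationary points

Consider Scheme II, and let $\omega_k$ be the quantity $\omega$ of Lemma 3.3 at step $k$. Put $c_2=c_1/60$ and $K=\lceil20\Delta/(c_1\rho\varepsilon)\rceil$. Suppose that
$$L\rho^p\le c_2\varepsilon,\qquad \mathbb E\,\rho\zeta\le c_2\varepsilon,\qquad \mathbb E\|g-\nabla f(x)\|\le c_2\varepsilon \tag{8}$$
at every step. Then $\mathbb E\omega_k\le c_1\varepsilon/20$.

The total decrease of $f$ is at most $\Delta$. So the expected number of descending steps is at most
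$$\frac{\Delta+\rho\sum_k\mathbb E\omega_k}{c_1\rho\varepsilon}\le\frac K{10}.$$
For a uniformly chosen step, Markov's inequality gives $\omega_k\le3\varepsilon/4$ with probability at least $0.9$. Thus the randomized output has gradient norm at most $\varepsilon$ with probability at least $0.8$. In the deterministic version, (8) holds without expectations. Then a candidate exists, and every candidate is a solution.

With exact derivatives and $1\le G\le T$, take $\rho=c_2(\varepsilon/L)^{1/p}$, so that $K\le CT$. Take $B=\lceil K/G\rceil$, so that there are at most $G$ epochs.

By (P2), the deterministic gradient error within an epoch is at most $BL\rho^p/n^{p-1}$. In the randomized version the errors of successive increments are martingale differences. By (P3), the mean square error is at most $BL^2\rho^{2p}/n^{2p-1}$. Hence (8) holds with
$$n=\lceil B^{1/(p-1)}\rceil\qquad\text{and}\qquad n=\lceil B^{1/(2p-1)}\rceil,$$
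respectively. Since $M\rho/\varepsilon\le\kappa$ when $p=3$, the number of Hessians is at most $CT(n+\ell)$.

For the deterministic lower bound, fix a smooth $U$ with $U=0$ near $0$ and $-2\le U'\le0$. We require $U'=0$ on $[4,\infty)$, and $U'=-2$ on
$$X=(-\infty,-\tfrac14]\cup[\tfrac14,3].$$
Fix $\varphi_0\in\mathcal S_1$, and put $U_1(z)=U(z)+\varphi_0(3-z)$ in (5). Then $f_0(0)-\inf f_0\le11K$. With $z_0=3$,
$$\partial f_0/\partial z_i=-\varphi_{i-1}'(z_{i-1}-z_i)+\varphi_i'(z_i-z_{i+1})+U'(z_i).$$

If some $z_i$, $1\le i\le K$, lies in $X$, this derivative is at most $-1$. Otherwise every such $z_i$ exceeds $3$ or lies in $(-\frac14,\frac14)$. If $z_K=0$, take the first index of the second kind. There the first term equals $-1$ and the second vanishes. Consequently the output in Lemma 3.4 has $\|\nabla f_0\|\ge1$.

Now put $f(x)=2\varepsilon rf_0(x/r)$ with $r=\Delta/(22\varepsilon K)$. The initial gap is at most $\Delta$, and
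$$\|D^{p+1}f\|\le C\varepsilon r^{-p}n^{p-1},\qquad \|H\|\le C\varepsilon^2K/\Delta .$$
For small $G/T$ these are at most $L$ and $\varepsilon^2T/\Delta$, with $n=\lfloor c(T/K)^{p/(p-1)}\rfloor\ge1$. So $Gn$ Hessians do not suffice.

For the randomized lower bound use (6), and put
$$f(x)=5\varepsilon rf_0(x/r),\qquad r=\Delta/(15\varepsilon K). \tag{9}$$
Note that $\sqrt n\log n\le Cn^{(2p-1)/(2p)}$. By Lemma 3.6, the function (9) is an admissible instance whenever
$$Kn^{(2p-1)/(2p)}\le cT, \tag{10}$$
provided $\kappa\ge T$ if $p=3$. Points with $\|\nabla f_0\|\ge\frac14$ correspond to points with $\|\nabla f\|>\varepsilon$.

Take $K=2G+1$ and the largest $n$ allowed by (10). For small $G/T$ we have $n\ge n_0$. By Lemma 3.7(a), an algorithm with $N\le Gn/250$ fails with probability at least $0.8$ on average over $(w_{ij})$. It therefore does so for some fixed instance. This gives the second theorem.

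**Theorem 3.9.** *For the stationary task with $1\le G\le T$,*
$$N^{\rm det}(G)\le C\big[G(T/G)^{p/(p-1)}+T\ell\big],\qquad N^{\rm ran}(G)\le C\big[G(T/G)^{2p/(2p-1)}+T\ell\big].$$
*If $1\le G\le cT$, and $\kappa\ge T$ in the case $p=3$, then*
$$N^{\rm det}(G)\ge cG(T/G)^{p/(p-1)},\qquad N^{\rm ran}(G)\ge cG(T/G)^{2p/(2p-1)} .$$

### 3.6. Complexity with noisy derivatives

Suppose now that each call uses fresh randomness and returns unbiased estimates $\widehat g$ and $\widehat H$, with $\widehat H$ symmetric and
$$\mathbb E\|\widehat g-\nabla f(x)\|^2\le\sigma_1^2,\qquad \mathbb E\|\widehat H-H(x)\|^2\le\sigma_2^2 .$$
For $p=3$ we take $\sigma_2=0$. Let $Q^*$ be the least number of calls that suffices for the stationary task, with probability $2/3$, in every dimension and for every such oracle. Put $V=\sigma_1^2/\varepsilon^2$, and assume $V\ge C$ and $T\ge2$. A quotient by $\sigma_2=0$ is read as $+\infty$.

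Run the randomized Scheme II, starting each epoch with the average of $\lceil C_0V\rceil$ gradient samples. Here $C_0$ is a large constant. With $\rho_0=(\varepsilon/L)^{1/p}$, choose
$$\rho=c_2\min\{\rho_0,\ \varepsilon/\sigma_2\},\qquad r_0=\min\{\rho_0V^{(2p-1)/(2p)},\ \sigma_1/\sigma_2\},$$
$$B=\lceil r_0/\rho\rceil,\qquad n=\lceil C_0V/B\rceil .$$
Then $B\rho\le2r_0$ and $B\le CV$. For $p=2$, one Hessian sample per step gives the second condition in (8). By (P3), the mean square gradient error within an epoch is at most
$$\frac{\varepsilon^2}{C_0}+\frac{L^2(B\rho)^{2p}}{(Bn)^{2p-1}}+\frac{2\sigma_2^2(B\rho)^2}{Bn}\le\frac{C\varepsilon^2}{C_0}.$$
So (8) holds for large $C_0$.

There are at most $C(1+\Delta/(\varepsilon r_0))$ epochs. Each uses $CV$ calls, apart from the $C\ell$ calls per step needed when $p=3$. Hence
$$Q^*\le C\big(V+TV^{1/(2p)}+\Delta\sigma_1\sigma_2\varepsilon^{-3}+T\ell\big).$$

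We bound $Q^*$ below by each of the first three terms, assuming $\kappa\ge T$ if $p=3$.

*First term.* On $\mathbb R$, take $f_\pm(x)=\varepsilon^2x^2/\Delta\pm2\varepsilon x$. These are admissible and have no common solution. Return the exact second derivative and the gradient estimate $2\varepsilon^2x/\Delta\pm2\varepsilon\xi/\pi$, with $\pi=4/V$. In $V/40$ calls, every $\xi$ is zero with probability at least $0.9$, and the sign is then unobserved. For a uniformly random sign, the success probability is at most $0.55$. Thus $Q^*\ge cV$.

*Second term.* Use (9) with the masked gradient (7) and the exact Hessian. Take $\pi=C/V$, so that the gradient variance is at most $\sigma_1^2$. Take $n=\lceil V\rceil$ and the largest integer $K\ge0$ allowed by (10). If $K\ge1$, Lemma 3.7(b) gives $Q^*\ge cKV\ge cTV^{1/(2p)}$. If $K=0$, then $TV^{1/(2p)}\le CV$, and the first term suffices.

*Third term.* Let $p=2$ and $0<\sigma_2\le\sigma_1\sqrt{L/\varepsilon}$. Use (9) with both derivatives masked, $\pi=C/V$, $n=n_0$ and $K=\lfloor c\Delta\sigma_2/(\varepsilon\sigma_1)\rfloor$. The restriction on $\sigma_2$ implies (10). If $K\ge1$, the Hessian variance is at most $C\varepsilon^2/(r^2\pi)\le\sigma_2^2$ for small $c$. Lemma 3.7(c) then gives $Q^*\ge cKV\ge c\Delta\sigma_1\sigma_2\varepsilon^{-3}$. If $K=0$, the first term again suffices.

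Combining these bounds, we obtain the last theorem.

**Theorem 3.10.** *Let $\sigma_1\ge C\varepsilon$ and $T\ge2$.*

(i) *If $p=2$ and $0\le\sigma_2\le\sigma_1\sqrt{L/\varepsilon}$, then $Q^*$ is bounded above and below by constant multiples of*
$$\frac{\Delta\sigma_1\sigma_2}{\varepsilon^3}+\frac{\Delta\sqrt{L\sigma_1}}{\varepsilon^2}+\frac{\sigma_1^2}{\varepsilon^2}.$$
*The upper bound holds for every $\sigma_2\ge0$.*

(ii) *If $p=3$, $\sigma_2=0$ and $\kappa\ge T$, then*
$$c\left(\frac{\sigma_1^2}{\varepsilon^2}+\frac{\Delta(L\sigma_1)^{1/3}}{\varepsilon^{5/3}}\right)\le Q^*\le C\left(\frac{\sigma_1^2}{\varepsilon^2}+\frac{\Delta(L\sigma_1)^{1/3}}{\varepsilon^{5/3}}+T\ell\right).$$

## 4. Comparative result

The comparison in this section is analytical, and Table 1 in the Appendix lists the rates. For $p=2$ the upper and lower bounds in Theorems 3.8 and 3.9 agree throughout $1\le G\le cT$. For $p=3$, under the stated conditions on $\kappa$, they agree when also $T/G\ge\ell^5$.

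In these ranges, write $m=N/G$ for the number of Hessians per gradient. The optimal deterministic accuracies for the two tasks have orders
$$\frac{L}{m^{p-1}}\cdot\frac{R^{p+1}}{G^{(3p+1)/2}}\qquad\text{and}\qquad\Big(\frac L{m^{p-1}}\Big)^{1/(p+1)}\Big(\frac\Delta G\Big)^{p/(p+1)} .$$
These are the classical rates with $L$ replaced by $L/m^{p-1}$. For stationary points, randomization improves the divisor to $m^{p-1/2}$.

The lower bounds cover all algorithms in the respective models. Hence no other quadrature rule, Simpson's and Gauss's included, improves the order of these rates on the classes considered.

Theorem 3.10(ii) has a further consequence. With exact Hessians, a Lipschitz third derivative and the other parameters fixed, the cost is of order $\sigma_1^2/\varepsilon^2$ as $\varepsilon\to0$. This is the cost of estimating a single gradient to accuracy $\varepsilon$.

## 5. Conclusion

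The trapezoidal treatment of the Hessian, introduced to raise the local order of Newton's method, leads to globally optimal algorithms when gradients are scarce. We have determined the resulting exchange rate between gradients and Hessians. We have also obtained matching bounds for stochastic second order optimization in the stated noise range.

The lower bounds require large dimension and an oracle without function values. We have not determined the complexity of randomized convex minimization with few gradients. For $p=3$, we have not decided whether the logarithmic terms are needed when $T/G$ is small. Classes with more than three derivatives, where higher quadrature rules may be useful, also remain to be studied.

## 6. Appendix

TABLE 1. Order of the optimal number of Hessians with $1\le G\le cT$ gradients. The last column shows the dependence on $\varepsilon$ when $G=1$. For $p=3$ the conditions of Section 4 apply.

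| Task | Algorithms | $p$ | $T$ grows as | Hessians | $G=1$ |
|---|---|---|---|---|---|
| Convex | deterministic | 2 | $\varepsilon^{-2/7}$ | $G(T/G)^{7/2}$ | $\varepsilon^{-1}$ |
| Convex | deterministic | 3 | $\varepsilon^{-1/5}$ | $G(T/G)^{5/2}$ | $\varepsilon^{-1/2}$ |
| Stationary | deterministic | 2 | $\varepsilon^{-3/2}$ | $G(T/G)^{2}$ | $\varepsilon^{-3}$ |
| Stationary | deterministic | 3 | $\varepsilon^{-4/3}$ | $G(T/G)^{3/2}$ | $\varepsilon^{-2}$ |
| Stationary | randomized | 2 | $\varepsilon^{-3/2}$ | $G(T/G)^{4/3}$ | $\varepsilon^{-2}$ |
| Stationary | randomized | 3 | $\varepsilon^{-4/3}$ | $G(T/G)^{6/5}$ | $\varepsilon^{-8/5}$ |
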